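# First order Sigma-Delta (ΣΔ) quantization of arbitrary finite frames: the optimal error exponent for a fixed ordering

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The first order $2K$-level ΣΔ scheme with step size $\delta$ and canonical linear reconstruction is studied for arbitrary unit-norm frames of $N$ vectors in $\mathbb R^d$. Benedetto, Powell, and Yılmaz bounded its error in terms of the frame variation. It is shown that, after one reordering which depends only on the frame, the variation may be replaced by its square root, at the cost of a factor $N^{o(1)}\sqrt{d\log(NK)}$. For $d\ge4$, every unit-norm tight frame has an ordering for which
$$\|x-\widetilde x\|\le C\delta d^2(\log N)^{19}\sqrt{\log(NK)}\;N^{-\frac12-\frac1{d-1}}$$
for all $K\ge1$, all $\|x\|\le(K-1/2)\delta$, and all initial states in $[-\delta/2,\delta/2)$. For $d=3$ the bound is $\delta N^{-1+o(1)}\sqrt{\log(NK)}$. The known traveling salesman bound has order $N^{-1/d}$. For each $d\ge3$ and each fixed $K$, the new exponent is optimal in the worst case over frames, signals, and initial states. No dither and no white noise assumption is used.

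***Index Terms*—** Sigma-Delta quantization, finite frames, frame variation, quantization order.

## I. Introduction

A vector $x\in\mathbb R^d$ can be digitized by computing its coefficients $\langle x,e_n\rangle$ with respect to a frame $F=\{e_n\}_{n=1}^N$ and replacing them by letters from a finite alphabet. When $N$ is much larger than $d$, one hopes that redundancy will compensate for a coarse alphabet. The first order ΣΔ scheme pursues this with one scalar of memory: it reads the coefficients in some order $p$ and carries each rounding error over to the next coefficient.

Once the frame and the alphabet are given, the order is the designer's principal choice, and it is made before the signal is known. This paper determines the power of $N$ which a good choice can guarantee.

### A. Ordering and frame variation

The main theorem of Benedetto, Powell, and Yılmaz [1] states that, for a unit-norm tight frame and a signal within the range of the quantizer,
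$$\|x-\widetilde x\|\le\frac{\delta d}{2N}\big(\sigma(F,p)+2\big),\qquad \sigma(F,p)=\sum_{n=1}^{N-1}\|e_{p(n)}-e_{p(n+1)}\|. \tag{1}$$
This gives order $1/N$ for suitably ordered planar frames, for harmonic frames, and for frames sampled from a smooth path [1], [5].

For general frames with $d\ge3$, Y. Wang [2] treated the choice of $p$ as a traveling salesman problem. His space-filling curve argument gives an order with $\sigma(F,p)\le4\sqrt{d+3}\,N^{1-1/d}$, and hence error $O_d(\delta N^{-1/d})$; see also [3], and [4] for a recent application. To our knowledge, this is the best published estimate for this scheme which covers all unit-norm tight frames with a signal-independent order. Using the sphere in place of the cube changes the exponent to $1/(d-1)$. Theorem V.3 shows that (1) can give no more than that.

### B. Cancellation and quantization

The proof of (1) ignores cancellation between the state variables. If these are modeled as white noise, the mean square error involves the squared distances between consecutive frame vectors, and it has order $N^{-1-2/d}$ along a space-filling curve, cf. [2]. A similar rate holds for stratified resampling along the Hilbert curve [13], where independent randomness is part of the algorithm. The ΣΔ states, however, are deterministic functions of $x$, and a worst-case estimate must cover the signals for which they are strongly correlated. The refined estimates of [1], based on Güntürk's method [6], do exploit cancellation, but they need smooth frames and their constants depend on $x$.

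Faster rates are known in other settings. One may design the sampling geometry [7], use noncanonical duals [8], [9], or abandon the recursion and round by vector balancing [11]. Random permutations of harmonic frames are combined with Sobolev duals in [10]. Here the frame is arbitrary, and both the recursion and the reconstruction are those of (1).

### C. Overview of the paper and main results

Section II recalls the scheme and defines its worst-case error $\mathcal E_{K,\delta}(F,p)$, a supremum over signals and initial states.

Section III contains the main estimate, Theorem III.7. It implies that for every unit-norm tight frame and every order $p$ there is an order $p^*$ such that, for all $K$ and $\delta$,
$$\mathcal E_{K,\delta}(F,p^*)\le\frac{\delta d}{N}\Big(1+N^{o(1)}\sqrt{d\log(NK)}\,\sqrt{\sigma(F,p)}\Big).$$
The order $p^*$ is found by a random construction. At every scale, a small random set of coefficients is read ahead of its turn. Their sum shifts the state, so the signal supplies a substitute for dither [12].

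Sections IV and V show that, for fixed $d\ge3$ and $K\ge1$,
$$\sup_F\,\min_p\ \mathcal E_{K,\delta}(F,p)=\delta\,N^{-\frac12-\frac1{d-1}+o(1)}\qquad(N\to\infty), \tag{2}$$
where $F$ ranges over the unit-norm tight frames of $N$ vectors in $\mathbb R^d$. For $d\ge4$ the upper and lower bounds differ by a power of $\log N$. Section V also shows that the upper bound cannot be made uniform in $K$. Section VI gives a comparison with pulse code modulation (PCM).

## II. Background

Throughout, $N\ge2$ and $L=\lceil\log_2N\rceil$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants, while $\lesssim_d$ permits dependence on $d$.

### A. Frames

A spanning family $F=\{e_n\}_{n=1}^N$ in $\mathbb R^d$ is a *frame*, with frame operator $Sx=\sum_n\langle x,e_n\rangle e_n$. In particular $d\le N$. The frame is *unit-norm* (or *normalized*) if every $\|e_n\|=1$, and *tight* if $S$ is a multiple of the identity. For a unit-norm tight frame this multiple is $N/d$. Such frames exist for every $N\ge d$, see [1], and the class is closed under unions, orthogonal maps, and changes of sign.

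### B. The first order scheme

Let $K\in\mathbb N$ and $\delta>0$. Let $Q(t)$ be the point of $\{\pm\frac12\delta,\pm\frac32\delta,\dots,\pm(K-\frac12)\delta\}$ nearest to $t$, with ties resolved upwards.

**Definition II.1.** *For a unit-norm frame $F$, a permutation $p$, a signal $x$, and an initial state $u_0$, set*
$$q_n=Q\big(u_{n-1}+\langle x,e_{p(n)}\rangle\big),\qquad u_n=u_{n-1}+\langle x,e_{p(n)}\rangle-q_n,$$
*and $\widetilde x=\sum_nq_nS^{-1}e_{p(n)}$. The worst-case error is*
$$\mathcal E_{K,\delta}(F,p)=\sup\big\{\|x-\widetilde x\|:\ \|x\|\le(K-\tfrac12)\delta,\ -\tfrac\delta2\le u_0<\tfrac\delta2\big\}.$$

Let $\psi(t)=t-\lfloor t+\frac12\rfloor$. The following closed form is well known, cf. [6].

**Proposition II.2.** *For $x$ and $u_0$ in the above range, put $y=x/\delta$ and $a=u_0/\delta$. Then*
$$u_n=\delta\,\psi\Big(a+\sum_{j\le n}\big(\langle y,e_{p(j)}\rangle+\tfrac12\big)\Big),\qquad x-\widetilde x=S^{-1}\sum_{n=1}^N(u_n-u_{n-1})e_{p(n)}. \tag{3}$$

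*Proof:* If $u_{n-1}\in[-\delta/2,\delta/2)$, then $t=u_{n-1}+\langle x,e_{p(n)}\rangle$ lies in $[-K\delta,K\delta)$. On that interval $t-Q(t)=\delta\psi(t/\delta+1/2)$. Induction and the periodicity of $\psi$ give the first formula. The second follows from $x=\sum_n\langle x,e_n\rangle S^{-1}e_n$. ∎

## III. Quantization orders for frames for $\mathbb R^d$

### A. Frame $s$-variation

We use the classical $s$-variation of a path.

**Definition III.1.** *For $1\le s\le\infty$, let $\sigma_s(F,p)$ be the largest $\ell^s$ norm of a sequence*
$$\big(\|e_{p(n_k)}-e_{p(n_{k+1})}\|\big)_k,\qquad 1\le n_1<n_2<\dots\le N.$$

Thus $\sigma_1=\sigma$, and $\sigma_s$ is nonincreasing in $s$. For a unit-norm frame, $\sigma_2\le\sqrt{2\sigma}$.

Fix a unit-norm frame $F$, an order $p$, and $2<s\le\infty$. Set
$$\kappa=\frac12-\frac1s,\qquad\gamma=\frac{2\kappa}5,\qquad M=\big\lceil L(4L)^{1/\gamma}\big\rceil,\qquad\eta=\frac LM.$$
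Then
$$0<\gamma\le\tfrac15,\qquad\eta^\gamma\le\tfrac1{4L},\qquad\eta\le2^{-10}. \tag{4}$$

Let $\Omega=\{1,\dots,2^L\}$. Put $v_i=e_{p(i)}$ for $i\le N$ and $v_i=v_N$ for $i>N$. A *block* of *height* $h$ is a set $I=\{(k-1)2^h+1,\dots,k2^h\}\subseteq\Omega$. We write $h(I)=h$, and we reserve the letters $I,J$ for blocks. Put $v_I=v_{\min I}$. For $I\ne\Omega$, let $I^+$ be the block of height $h(I)+1$ containing $I$, and put $f_I=v_I-v_{I^+}$. Then
$$v_i-v_J=\sum_{I:\ i\in I\subsetneq J}f_I\qquad(i\in J). \tag{5}$$

At height $h$, at most $2^{L-h-1}\le N2^{-h}$ of the $f_I$ are nonzero, and these are consecutive differences of the sequence $v_1,v_{1+2^h},v_{1+2\cdot2^h},\dots$. By Hölder's inequality their squared norms sum to at most $(N2^{-h})^{2\kappa}\sigma_s(F,p)^2$. Since $5\gamma=2\kappa$,
$$V^2:=\sum_{I\ne\Omega}|I|^{5\gamma}\|f_I\|^2\le LN^{2\kappa}\sigma_s(F,p)^2. \tag{6}$$

### B. A random quantization order

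A *packet* is a pair $(P,J)$ with $\emptyset\ne P\subseteq J$. For every block $J$ of positive height we shall define a random partition $J=A_-\cup A_0\cup A_+$, called a *splitting*, in which each index belongs to $A_0$ with probability $1-\eta$.

Splittings produce a random ordering $\pi(P,J)$ of $P$ as follows. Generation $0$ is the list consisting of the packet $(P,J)$. To form the next generation, every packet whose block has positive height draws an independent splitting of its block. If that packet is $(P,J)$, and $J',J''$ are the left and right halves of $J$, it is replaced in the list by
$$(P\cap A_-,J),\quad(P\cap A_0\cap J',J'),\quad(P\cap A_0\cap J'',J''),\quad(P\cap A_+,J), \tag{7}$$
with empty packets omitted. Packets of height zero are kept. Almost surely all packets eventually have height zero, and the list is then the ordering $\pi(P,J)$.

The law of a splitting will depend on $J$ but not on $P$. Intersecting all packets with $P$ therefore gives the *restriction property*: $\pi(P,J)$ has the law of $\pi(J,J)$ with the indices outside $P$ deleted.

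We define the splittings by induction on the height. Suppose that they are defined below the height of $J$. Let $\Lambda_J$ be the concatenation of independent orderings $\pi(J',J')$ and $\pi(J'',J'')$. For $I\subsetneq J$, an *$I$-run* is a maximal string of consecutive entries of $\Lambda_J$ lying in $I$, regarded as a set. Let $r_I$ be the expected number of $I$-runs. Define the law of a random set $R_I\subseteq I$ by
$$\mathbb P(R_I=R)=r_I^{-1}\,\mathbb P(R\text{ is an $I$-run of }\Lambda_J). \tag{8}$$
The dependence of $r_I$ and $R_I$ on $J$ is suppressed.

**Definition III.2.** *Choose the following, all independently: a color $c_i$, uniform in $\{0,\dots,M-1\}$, for each $i\in J$; and a set $R_I$ with law (8) and a fair bit $\varepsilon_I\in\{0,1\}$ for each $I\subsetneq J$. The splitting of $J$ is*
$$A_0=\{i:c_i\ge L\},\qquad A_-=\bigcup_{I:\ \varepsilon_I=1}\{i\in R_I:c_i=h(I)\},\qquad A_+=J\setminus(A_0\cup A_-).$$

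The sets $\{i\in R_I:c_i=h(I)\}$ miss $A_0$, since $h(I)<L$. They are pairwise disjoint, because blocks of equal height are disjoint and different heights use different colors.

The first lemma says that the construction does not break a block into many pieces.

**Lemma III.3.** *In the process started from a packet $(P,J)$, let $n_{I,j}$ be the number of packets $(P^*,J^*)$ of generation $j$ with $I\subsetneq J^*$ and $P^*\cap I\ne\emptyset$. Then*
$$\mathbb En_{I,j}\le2|I|^\gamma\qquad\text{and}\qquad r_I\le2|I|^\gamma.$$
*If $j\ge2L$, then also $\mathbb En_{I,j}\le4^{-j}$.*

*Proof:* For $I\subsetneq J$, let $n_I$ count the packets with block $I$ which arise, in any generation, directly from a packet with block $I^+$. Put $n_J=1$. We claim that
$$\mathbb En_I\le(1-2\eta^\gamma)^{-(h(J)-h(I))}|P\cap I|^\gamma. \tag{9}$$

This is clear for $J=I$. In general, the packets with block $J$ have the form $(P_\omega,J)$, where $\omega$ is a finite word in the letters $\pm$ recording the successive choices of $A_\pm$. An index of $P$ lies in $P_\omega$ with probability at most $\eta^{|\omega|}$. By concavity,
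$$\sum_\omega\mathbb E|P_\omega\cap I|^\gamma\le\sum_{k\ge0}2^k\eta^{\gamma k}|P\cap I|^\gamma=\frac{|P\cap I|^\gamma}{1-2\eta^\gamma}.$$
Each $(P_\omega,J)$ produces at most one packet whose block is the half of $J$ containing $I$, and its set is contained in $P_\omega$. Thus (9) follows by induction on $h(J)-h(I)$. Since $(1-1/(2L))^{-L}\le2$, we obtain $\mathbb En_I\le2|I|^\gamma$.

The packets counted by $n_{I,j}$ are disjoint, and each has a descendant counted by $n_I$. Hence $n_{I,j}\le n_I$. The packets counted by $n_I$ partition $P\cap I$, and each occupies consecutive positions in the final ordering. Applied to the half of $J$ containing $I$, this gives the bound for $r_I$.

Finally, an index whose packet has positive height in generation $j\ge2L$ has missed $A_0$ in at least $j/2$ of the first $j$ steps. This has probability at most $2^j\eta^{j/2}\le2^{-4j}$. There are at most $2^L\le2^j$ indices, which gives the last assertion. ∎

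### C. Estimates for the mean error

The next lemma shows that averaging over a random subset sum makes $\psi$ nearly invariant under most of the summands. It is essential that the supremum is taken separately for each summand. The proof uses the dyadic argument of Rademacher and Menshov.

**Lemma III.4.** *Let $X_1,\dots,X_n$ be real numbers, let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair bits, and put $W_i=\sum_{j\ne i}\varepsilon_jX_j$. Then*
$$\sum_{i=1}^n\ \sup_{t\in\mathbb R}\big|\mathbb E\psi(t+W_i+X_i)-\mathbb E\psi(t+W_i)\big|^2\le28^2.$$

*Proof:* Put $W=\sum_j\varepsilon_jX_j$ and $\chi_i=2\varepsilon_i-1$. The $i$th difference equals $2\mathbb E[\chi_i\psi(t+W)]$. List the $2^n$ outcomes so that the fractional part of $W$ is nondecreasing. For every $t$, the values of $\psi(t+W)$ have total variation at most $2$ along this list. Since $\mathbb E\chi_i=0$, summation by parts bounds the $i$th supremum by
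$$4\max_G|\mathbb E[\chi_i1_G]|,$$
where $G$ runs over the proper initial segments of the list.

For $1\le k\le n$, let $\mathcal D_k$ be the partition of the list into $2^k$ equal segments. If $\sum\alpha_i^2=1$, then $\mathbb E(\sum\alpha_i\chi_i)^4\le3$. Hölder's inequality and duality therefore give $\sum_i|\mathbb E[\chi_i1_G]|^2\le\sqrt3\,\mathbb P(G)^{3/2}$ for every event $G$. Summing over $G\in\mathcal D_k$,
$$\sum_i\max_{G\in\mathcal D_k}|\mathbb E[\chi_i1_G]|^2\le\sqrt3\,2^{-k/2}.$$
A proper initial segment is a disjoint union of at most one member of each $\mathcal D_k$. The triangle inequality in $\ell^2$ finishes the proof, since $4\cdot3^{1/4}\sum_{k\ge1}2^{-k/4}<28$. ∎

Let $\theta_i$ be arbitrary real numbers, and write $\theta(U)=\sum_{i\in U}\theta_i$. Given a packet $(P,J)$, an ordering $\pi$ of $P$, and $a\in\mathbb R$, let $U_i$ be the set of predecessors of $i$ in $\pi$. Define
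$$\Delta_i=\psi(a+\theta(U_i)+\theta_i)-\psi(a+\theta(U_i)),\qquad Z_J(\pi;a)=\sum_{i\in P}\Delta_i(v_i-v_J).$$
The sum of the $\Delta_i$ over consecutive entries of $\pi$ telescopes, and so has modulus at most $1$. Also set
$$D(P,J)^2=\sum_{I\subsetneq J,\ I\cap P\ne\emptyset}|I|^{4\gamma}\|f_I\|^2.$$

**Proposition III.5.** *For every packet $(P,J)$ and all $\theta$ and $a$,*
$$\big\|\mathbb EZ_J(\pi(P,J);a)\big\|\le112M\sqrt L\,D(P,J).$$

*Proof:* We may assume that $h(J)\ge1$ and that $\theta_i=0$ for $i\notin P$. Let $A_-,A_0,A_+$ be the first splitting. We begin by proving
$$\Big\|\mathbb E\sum_{i\in P\cap A_0}\Delta_i(v_i-v_J)\Big\|\le56M\sqrt L\Big(\sum_{I\subsetneq J,\ I\cap P\ne\emptyset}|I|^{2\gamma}\|f_I\|^2\Big)^{1/2}. \tag{10}$$

By the restriction property, we may suppose that $P\cap A_0$ is ordered according to a copy $\Lambda$ of $\Lambda_J$ which is independent of all the variables in Definition III.2. The indices read before $P\cap A_0$ are those of $P\cap A_-$. They affect the left side of (10) only through
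$$\theta(A_-)=\sum_{I\subsetneq J}\varepsilon_IX_I,\qquad X_I=\theta(\{i\in R_I:c_i=h(I)\}).$$

Fix $I\subsetneq J$. Let $W_I$ be the sum of $\varepsilon_{I'}X_{I'}$ over the other blocks $I'\subsetneq J$ of height $h(I)$. With $\mathbb E_\varepsilon$ denoting the average over the bits in $W_I$, set
$$\beta_I(\tau)=\sup_t\big|\mathbb E_\varepsilon\psi(t+W_I+\tau)-\mathbb E_\varepsilon\psi(t+W_I)\big|.$$
The function $\beta_I$ is subadditive. It is determined by the sets $R_{I'}$ and the colors in those other blocks. Hence it is independent of the triple $(\Lambda,R_I,(c_i)_{i\in I})$.

If $R$ is an $I$-run of $\Lambda$, the indices of $R\cap P\cap A_0$ are read consecutively. Thus
$$\sum_{i\in R\cap P\cap A_0}\Delta_i=\psi\big(t+W_I+\theta(R\cap A_0)\big)-\psi(t+W_I),$$
where neither $t$ nor $R\cap A_0$ depends on the bits in $W_I$. The average of this expression over those bits has modulus at most
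$$\beta_I(\theta(R\cap A_0))\le\sum_{c=L}^{M-1}\beta_I\big(\theta(\{i\in R:c_i=c\})\big).$$

Sum over the $I$-runs and take expectations. By the independence just noted and by (8), the sum over runs may be replaced by $r_I$ times the value at $R_I$. The color classes in $I$ are identically distributed, so $c$ may then be replaced by $h(I)$. Lemma III.3 gives
$$\Big|\mathbb E\sum_{i\in I\cap P\cap A_0}\Delta_i\Big|\le Mr_I\,\mathbb E\beta_I(X_I)\le2M|I|^\gamma\,\mathbb E\beta_I(X_I).$$
The left side vanishes if $I\cap P=\emptyset$. By Lemma III.4, $\sum_{h(I)=h}\beta_I(X_I)^2\le28^2$ for each height $h$ and all values of the $X_I$. Now (10) follows from (5) and the Cauchy–Schwarz inequality, applied first within each height and then over the at most $L$ heights.

To finish, recall the packets $(P_\omega,J)$ from the proof of Lemma III.3. Almost surely each index of $P$ falls into the set $A_0$ of exactly one of them. Both $P_\omega$ and the set of indices preceding it are determined by earlier splittings, so (10) applies conditionally to each $(P_\omega,J)$. Moreover,
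$$\mathbb P(I\cap P_\omega\ne\emptyset)\le\min\{1,|I|\eta^{|\omega|}\}\le\big(|I|\eta^{|\omega|}\big)^{2\gamma}.$$
By Jensen's inequality, the word $\omega$ contributes at most $56M\sqrt L\,\eta^{\gamma|\omega|}D(P,J)$. The sum over $\omega$ commutes with the expectation because $\sum_i|\Delta_i|\,\|v_i-v_J\|$ is bounded. Finally, $\sum_k(2\eta^\gamma)^k\le2$ by (4). ∎

### D. Uniform error estimates

From now on let $\pi=\pi(\{1,\dots,N\},\Omega)$. For $z=(a,y)$ take $\theta_i=\langle y,v_i\rangle+1/2$, and write $Z(z)=Z_\Omega(\pi;a)$. For $K\in\mathbb N\cup\{\infty\}$ define
$$\mathcal Z_K=[-\tfrac12,\tfrac12)\times\{y\in\mathbb R^d:\|y\|\le K\},\qquad\Phi(K)=\min\big\{\sqrt N,\sqrt{d\log(NK)}\big\}.$$

**Proposition III.6.** *For every $K\in\mathbb N\cup\{\infty\}$,*
$$\mathbb E\sup_{z\in\mathcal Z_K}\|Z(z)\|\lesssim ML^{3/2}V\,\Phi(K).$$

*Proof:* Let $\mathcal G_j$ be generated by generations $0,\dots,j$, and put $Z^{(j)}(z)=\mathbb E[Z(z)\mid\mathcal G_j]$. This is a finite average over orderings, with weights independent of $z$. Once the process has ended, $Z^{(j)}=Z$. By Proposition III.5, $\sup_z\|Z^{(0)}(z)\|\le112M\sqrt L\,V$. It remains to bound the increments.

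Condition on $\mathcal G_j$. For a packet $T=(P,J)$ of generation $j$, put
$$Z_T=\sum_{i\in P}\Delta_i(v_i-v_J),\qquad Y_T=\mathbb E[Z_T\mid\mathcal G_{j+1}],$$
where the $\Delta_i$ are those of the full ordering $\pi$. By telescoping, $Z-\sum_TZ_T$ is $\mathcal G_j$-measurable. Therefore
$$Z^{(j+1)}-Z^{(j)}=\sum_T\big(Y_T-\mathbb E[Y_T\mid\mathcal G_j]\big). \tag{11}$$
The set of indices preceding $T$ is already fixed, so the function $Y_T(\cdot)$ depends only on the splitting of $T$. These functions are thus conditionally independent.

By (7), $Z_T$ is the sum of the quantities $Z_{T^*}$ for the at most four packets $T^*$ replacing $T$, plus at most two telescoping sums multiplied by $f_{J'}$ and $f_{J''}$. Since $D(T^*)\le D(T)$, Proposition III.5 gives
$$\|Y_T(z)\|\le B_T:=450M\sqrt L\,D(T)\qquad\text{for all }z.$$
Packets of height zero contribute nothing. Put $B=(\sum_TB_T^2)^{1/2}$. We claim that
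$$\mathbb E\Big[\sup_{z\in\mathcal Z_K}\|Z^{(j+1)}(z)-Z^{(j)}(z)\|\ \Big|\ \mathcal G_j\Big]\lesssim B\,\Phi(K). \tag{12}$$

Let $Y_T'$ be obtained from an independent splitting of $T$, and set $H_T=Y_T-Y_T'$. By (11), Jensen's inequality, and symmetry, the left side of (12) is at most the conditional expectation of
$$\sup_{z\in\mathcal Z_K}\Big\|\sum_T\chi_TH_T(z)\Big\|, \tag{13}$$
where the $\chi_T$ are independent random signs. There are at most $N$ packets, so (13) is at most $2\sqrt N B$.

For finite $K$ we need a second bound. Fix both families of splittings. For $U\subseteq\{1,\dots,N\}$ let $m_z(U)=\lfloor a+\theta(U)+\frac12\rfloor$. Then
$$\Delta_i=\theta_i-m_z(U_i\cup\{i\})+m_z(U_i).$$
The terms $\theta_i(v_i-v_J)$ do not depend on the ordering, and so they cancel in $H_T$. Hence
$$H_T(z)=\sum_Um_z(U)\lambda_T(U),$$
with vectors $\lambda_T(U)$ independent of $z$. By (5),
$$\sum_U\|\lambda_T(U)\|\le4\sum_{i\in P}\|v_i-v_J\|\le4|P|\sqrt L\,D(T)\le|P|B_T.$$

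The weights $\sum_T\|\lambda_T(U)\|$ thus have total mass at most $NB$. If they all vanish, so does (13). Otherwise, normalize them to a probability measure $\mu$, and let $\mathcal N$ be the set given by Lemma A.1 of Appendix I. Since $|m_z(U)|\le2NK$, each $z\in\mathcal Z_K$ has a $z'\in\mathcal N$ with
$$\sum_T\|H_T(z)-H_T(z')\|\le4NK\cdot\frac1{4N^2K}\cdot NB=B.$$
By (19) in Appendix I, the average of (13) over the signs is at most
$$B+4B\sqrt{2\log(5^d|\mathcal N|)}\lesssim B\sqrt{d\log(NK)}.$$
This proves (12).

For the value of $B$ in generation $j$ we have
$$\mathbb EB\le450M\sqrt L\Big(\sum_{I\neq\Omega}|I|^{4\gamma}\|f_I\|^2\,\mathbb En_{I,j}\Big)^{1/2}.$$
By Lemma III.3, this is $\lesssim M\sqrt L\,V$ for every $j$, and $\lesssim2^{-j}M\sqrt L\,V$ for $j\ge2L$. Summation over $j$ completes the proof. ∎

We can now prove the main result.

**Theorem III.7.** *Let $F$ be a unit-norm frame of $N$ vectors in $\mathbb R^d$, let $p$ be a permutation, let $2<s\le\infty$, and put $\kappa=1/2-1/s$. There is a permutation $p^*$ such that, for all $K\in\mathbb N$ and $\delta>0$,*
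$$\mathcal E_{K,\delta}(F,p^*)\le\delta\|S^{-1}\|_{op}\Big(1+CL^4(4L)^{\frac5{2\kappa}}\sqrt{d\log(NK)}\;N^\kappa\sigma_s(F,p)\Big).$$

*Proof:* Let $\mathcal K$ consist of $\infty$ and the numbers $2^{2^j}$, $0\le j\le L$. By Proposition III.6, some outcome $\pi$ satisfies
$$\sum_{K'\in\mathcal K}\Phi(K')^{-1}\sup_{z\in\mathcal Z_{K'}}\|Z(z)\|\lesssim ML^{5/2}V.$$
Given $K$, let $K'$ be the least element of $\mathcal K$ with $K'\ge K$. Either $K'\le\max\{2,K^2\}$ or $K>2^N$, and in both cases $\Phi(K')\le\sqrt2\,\Phi(K)$. By (6) and the definition of $M$, this one ordering satisfies, for every $K$,
$$\sup_{z\in\mathcal Z_K}\|Z(z)\|\lesssim L^4(4L)^{5/(2\kappa)}\sqrt{d\log(NK)}\,N^\kappa\sigma_s(F,p).$$

Let $p^*=p\circ\pi$, where $\pi(n)$ is the $n$th entry of $\pi$. With $z=(u_0/\delta,x/\delta)\in\mathcal Z_K$, formula (3) becomes
$$x-\widetilde x=\delta S^{-1}\Big(Z(z)+v_1\sum_i\Delta_i\Big).$$
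Since $|\sum_i\Delta_i|\le1$, the theorem follows. ∎

**Corollary III.8.** *For every unit-norm frame $F$ and every permutation $p$ there is a permutation $p^*$ such that, for all $K$ and $\delta$,*
$$\mathcal E_{K,\delta}(F,p^*)\le\delta\|S^{-1}\|_{op}\Big(1+e^{C\sqrt{L\log(4L)}}\sqrt{d\log(NK)}\;\sigma_2(F,p)\Big).$$
*In particular, this holds with $\sqrt{2\sigma(F,p)}$ in place of $\sigma_2(F,p)$.*

*Proof:* Apply Theorem III.7 with $\kappa=\min\{1/2,\sqrt{\log(4L)/L}\}$, and use $\sigma_s\le\sigma_2$. Each of $\kappa\log N$, $\kappa^{-1}\log(4L)$, and $\log L$ is $\lesssim\sqrt{L\log(4L)}$. ∎

## IV. Orderings with bounded $s$-variation

Bounded frame variation is a special property when $d\ge3$. Bounded $(d-1)$-variation, in contrast, can always be arranged. The argument is that of [2], transferred to the sphere.

**Proposition IV.1.** *Every unit-norm frame for $\mathbb R^d$, $d\ge3$, has an order $p$ with $\sigma_{d-1}(F,p)\le4\pi\sqrt{d+2}$.*

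*Proof:* Put $m=d-1$. The Hilbert curve is a surjection $H:[0,1]\to[0,1]^m$ with $\|H(t)-H(t')\|\le2\sqrt{m+3}\,|t-t'|^{1/m}$, see, e.g., [14]. The map
$$w\mapsto\Big(\cos\|w\|,\ \frac{\sin\|w\|}{\|w\|}\,w\Big)$$
sends $[-\pi,\pi]^m$ onto the unit sphere of $\mathbb R^d$. It is $1$-Lipschitz, since its differential has singular values $1$ and $|\sin\|w\||/\|w\|$. After rescaling and composing, we obtain a map $\Gamma$ of $[0,1]$ onto the sphere with
$$\|\Gamma(t)-\Gamma(t')\|^m\le\big(4\pi\sqrt{d+2}\big)^m|t-t'|.$$
Choose $t_n$ with $\Gamma(t_n)=e_n$, and order the frame by nondecreasing $t_n$. Summing the last inequality along any subsequence gives the claim. ∎

**Theorem IV.2.** *Let $F$ be a unit-norm tight frame of $N$ vectors in $\mathbb R^d$, $d\ge3$. There is a permutation $p^*$, depending only on $F$, such that for all $K\in\mathbb N$ and $\delta>0$,*
$$\mathcal E_{K,\delta}(F,p^*)\le\begin{cases}C\delta d^2(\log N)^{19}\sqrt{\log(NK)}\;N^{-\frac12-\frac1{d-1}},&d\ge4,\\[4pt] \delta\,e^{C\sqrt{L\log(4L)}}\sqrt{\log(NK)}\;N^{-1},&d=3.\end{cases} \tag{14}$$

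*Proof:* Start from the order in Proposition IV.1, and recall that $\|S^{-1}\|_{op}=d/N$. If $d\ge4$, apply Theorem III.7 with $s=d-1$. Then $\kappa\ge1/6$, so $5/(2\kappa)\le15$. If $d=3$, apply Corollary III.8. ∎

## V. Lower bounds

For an order $p$, put $g_0=-e_{p(1)}$, $g_N=e_{p(N)}$, and $g_n=e_{p(n)}-e_{p(n+1)}$ for $0<n<N$. For a unit-norm tight frame, summation by parts in (3) gives
$$x-\widetilde x=\frac dN\sum_{n=0}^Nu_ng_n. \tag{15}$$

Our first estimate is based on an inequality of Ingham type [16].

**Proposition V.1.** *Let $F$ be a unit-norm tight frame, and suppose that $\langle e_n,\xi\rangle\ge c>0$ for all $n$ and some unit vector $\xi$. Then, for all $p$, $K$, and $\delta$,*
$$\mathcal E_{K,\delta}(F,p)\ge\frac{c\,\delta d}{24N}\Big(\sum_{n=0}^N\|g_n\|^2\Big)^{1/2}.$$

*Proof:* Take $x=\delta t\xi$ with $|t|\le1/2$, which is allowed for every $K$, and take $u_0=\delta a$. Put $\tau_n=\sum_{j\le n}\langle e_{p(j)},\xi\rangle$. By (3) and (15), the error is $(\delta d/N)E(t,a)$, where
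$$E(t,a)=\sum_{n=0}^N\psi(a+t\tau_n+n/2)\,g_n.$$
Let $k=\lceil2/c\rceil\le3/c$. The $k$th Fourier coefficient of $\psi$ has modulus $1/(2\pi k)$. Taking this coefficient in the variable $a$ gives
$$\sup_a\|E(t,a)\|\ge\frac{\|G(t)\|}{2\pi k},\qquad G(t)=\sum_n(-1)^{kn}e^{2\pi ik\tau_nt}g_n.$$

The probability density $2(1-2|t|)$ on $[-\frac12,\frac12]$ has Fourier transform $\big(\frac{\sin(\pi\lambda/2)}{\pi\lambda/2}\big)^2$. Since $k|\tau_n-\tau_{n'}|\ge2|n-n'|$, the mean of $\|G\|^2$ against this density is at least
$$\sum_n\|g_n\|^2-\sum_{n\ne n'}\frac{\|g_n\|\,\|g_{n'}\|}{\pi^2(n-n')^2}\ge\frac23\sum_n\|g_n\|^2.$$
The result follows because $\sqrt{2/3}/(6\pi)>1/24$. ∎

When the number of levels is unrestricted, even square-root cancellation can fail.

**Proposition V.2.** *If the vectors of a unit-norm tight frame $F$ are linearly independent over $\mathbb Q$, then for every $p$,*
$$\sup_K\mathcal E_{K,\delta}(F,p)\ge\frac{\delta}{2N}\,\sigma(F,p).$$

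*Proof:* Take $u_0=0$. The partial sums of the $e_{p(n)}$ are also independent over $\mathbb Q$. By (3) and Kronecker's theorem, the vectors $(u_1,\dots,u_N)$ are dense in $[-\delta/2,\delta/2]^N$ as $x$ and $K$ vary. Some standard basis vector $b$ satisfies $\sum_{0<n<N}|\langle g_n,b\rangle|\ge\sigma(F,p)/d$. In (15), let $u_n$ approach $(\delta/2)\operatorname{sign}\langle g_n,b\rangle$ for $0<n<N$, and let $u_N$ approach $0$. ∎

**Theorem V.3.** *Let $d\ge3$ and $N\ge8d$. There is a unit-norm tight frame $F$ of $N$ vectors in $\mathbb R^d$ such that every permutation $p$ satisfies $\sigma(F,p)\gtrsim_dN^{1-\frac1{d-1}}$ and*
$$\mathcal E_{K,\delta}(F,p)\gtrsim_d\delta\,N^{-\frac12-\frac1{d-1}}\qquad\text{for all }K\ge1,\ \delta>0. \tag{16}$$
*If $d$ divides $N$, one can also arrange that, for every $p$,*
$$\sup_K\mathcal E_{K,\delta}(F,p)\gtrsim_d\delta\,N^{-\frac1{d-1}}. \tag{17}$$

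*Proof:* Write $N=dm+r$, with $r=0$ if $d$ divides $N$, and $d<r<2d$ otherwise. Let $b_1,\dots,b_d$ be the standard basis and let $\xi=d^{-1/2}\sum_jb_j$. By a volume argument, there are unit vectors $w_1,\dots,w_m$ with $\|w_k-\xi\|<1/(8\sqrt d)$ and mutual distances $\gtrsim_dN^{-1/(d-1)}$. For each $k$, the vectors
$$e_{k,j}=2\langle w_k,b_j\rangle w_k-b_j,\qquad1\le j\le d,$$
form an orthonormal basis. So do the vectors $e_j^*=2\langle\xi,b_j\rangle\xi-b_j$, and
$$\langle e_j^*,\xi\rangle=\frac1{\sqrt d},\qquad\|e_{k,j}-e_j^*\|\le4\|w_k-\xi\|\le\frac1{2\sqrt d}.$$
Hence $\langle e_{k,j},\xi\rangle\ge1/(2\sqrt d)$, and $\|e_{k,j}-e_{k',j'}\|\ge1/2$ when $j\ne j'$.

For unit vectors $w,w'$ one has $\|\alpha w-\alpha'w'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|w-w'\|^2$. Since $2\langle w_k,b_j\rangle\ge d^{-1/2}$, this gives $\|e_{k,j}-e_{k',j}\|\ge d^{-1/2}\|w_k-w_{k'}\|$. Thus all $dm$ vectors have mutual distances $\gtrsim_dN^{-1/(d-1)}$.

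If $r\ne0$, adjoin a fixed unit-norm tight frame of $r$ vectors, rotated and with signs changed so that all its inner products with $\xi$ are positive. Only finitely many $r$ occur for each $d$. The union $F$ is therefore a unit-norm tight frame satisfying the hypothesis of Proposition V.1, with $c$ depending only on $d$.

In any order, at least $N-1-4d\ge N/4$ consecutive pairs avoid the adjoined vectors. Each such pair has $\|g_n\|\gtrsim_dN^{-1/(d-1)}$. This gives the bound for $\sigma(F,p)$, and Proposition V.1 gives (16).

Now let $r=0$. A nontrivial rational relation among the $e_{k,j}$ has the form
$$\sum_k\big(2\langle w_k,\alpha_k\rangle w_k-\alpha_k\big)=0,$$
with $\alpha_k\in\mathbb Q^d$ not all zero. Suppose that $\alpha_k\ne0$, and fix the other points. The relation then prescribes $\langle w_k,\alpha_k\rangle w_k$, which confines $w_k$ to two points or to a hyperplane. By Fubini's theorem, the countably many relations exclude only a null set of $(w_1,\dots,w_m)$. A small perturbation avoids this set and preserves the preceding estimates. Proposition V.2 gives (17). ∎

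Theorems IV.2 and V.3 together prove (2). By (17), the factor $\sqrt{\log(NK)}$ in (14) cannot be replaced by a factor $N^{o(1)}$ independent of $K$. Note that (16) uses the supremum over initial states in Definition II.1. We do not assert it for a prescribed $u_0$.

## VI. Comparison of ΣΔ with PCM

PCM rounds each coefficient separately. Under Bennett's white noise assumption, its mean square error for a unit-norm tight frame is $d^2\delta^2/(12N)$, see [1]. Estimate (1) yields a better order only when $\sigma(F,p)=o(\sqrt N)$. The frames of Theorem V.3 have no such ordering. The next result removes this restriction.

**Corollary VI.1.** *Let $d\ge3$ and $\epsilon>0$. Let $F$ be a unit-norm tight frame of $N$ vectors in $\mathbb R^d$, ordered as in Theorem IV.2. For every $K$, $\delta$, and $u_0\in[-\delta/2,\delta/2)$, and every probability measure $\nu$ on $\{\|x\|\le(K-1/2)\delta\}$,*
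$$\int\|x-\widetilde x\|^2\,d\nu(x)\le C_{d,\epsilon}\,\delta^2\log(2K)\,N^{-1-\frac2{d-1}+\epsilon}. \tag{18}$$

*Proof:* The integrand is bounded by the square of (14), and $\log(NK)\lesssim\log N\,\log(2K)$. ∎

For fixed $d$ and $K$ and sufficiently large $N$, suitably ordered first order ΣΔ quantization is therefore more accurate, on every admissible signal, than the white noise prediction for PCM. This holds for every unit-norm tight frame.

## VII. Conclusion

For unit-norm tight frames in a fixed dimension $d\ge3$, and for a fixed number of levels, the best exponent which a signal-independent order can guarantee for first order ΣΔ quantization with canonical reconstruction is $\frac12+\frac1{d-1}$. The worst case here is taken over frames, signals, and initial states. This exponent exceeds by $\frac12$ the best one obtainable from the frame variation bound (1).

The improvement is asymptotic. The constants and logarithmic powers have not been optimized, and (1) remains the better estimate for frames of bounded variation. We have not shown that the order can be computed in polynomial time. It also remains open whether the factor $N^{o(1)}$ in dimension three can be reduced to a power of $\log N$.

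## Appendix I: Covering numbers and random signs

Recall that $m_z(U)=\lfloor a+\sum_{i\in U}(\langle y,v_i\rangle+\frac12)+\frac12\rfloor$. For finite $K$, $z\in\mathcal Z_K$, and $U\subseteq\{1,\dots,N\}$, we have $|m_z(U)|\le2NK$. The next lemma is an instance of Dudley's packing argument [15].

**Lemma A.1.** *Let $K\in\mathbb N$, let $\rho=1/(4N^2K)$, and let $\mu$ be a probability measure on the subsets of $\{1,\dots,N\}$. There is a set $\mathcal N\subseteq\mathcal Z_K$ with $\log|\mathcal N|\lesssim d\log(NK)$ such that every $z\in\mathcal Z_K$ has a $z'\in\mathcal N$ with $\mu\{U:m_z(U)\ne m_{z'}(U)\}\le\rho$.*

*Proof:* There are only finitely many functions $m_z$. Take a maximal set $\mathcal N$ whose functions pairwise disagree with probability greater than $\rho$. It has the required covering property. Let $n=|\mathcal N|$, and assume $n\ge2$.

Draw $k=\lceil2\rho^{-1}\log n\rceil\le3\rho^{-1}\log n$ independent sets from $\mu$. A given pair of functions agrees on all of them with probability at most $n^{-2}$. Hence some $k$ sets distinguish all members of $\mathcal N$.

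The values of $m_z$ on these sets are determined by the membership of $z$ in at most $5NKk$ closed half-spaces of $\mathbb R^{d+1}$. Any $\ell$ such half-spaces produce at most $(\ell+1)^{d+1}$ membership patterns. Thus $n\le(6NKk)^{d+1}$. With $t=(\log n)/(d+1)$, this gives
$$e^t\le72N^3K^2(d+1)\,t.$$
Since $t\le e^{t/2}$ and $d\le N$, we conclude that $t\lesssim\log(NK)$. ∎

We also use a standard consequence of Hoeffding's inequality. Let $\mathcal N$ be finite, and let the vectors $H_T(z)\in\mathbb R^d$ satisfy $\sum_T\|H_T(z)\|^2\le A^2$ for every $z\in\mathcal N$. Then, for independent random signs $\chi_T$,
$$\mathbb E\max_{z\in\mathcal N}\Big\|\sum_T\chi_TH_T(z)\Big\|\le2A\sqrt{2\log(5^d|\mathcal N|)}. \tag{19}$$
Indeed, the unit sphere has a $\frac12$-net of at most $5^d$ points, and the norm of a vector is at most twice its largest inner product with a point of this net. The expected maximum of $n$ scalar sign sums, each of variance at most $A^2$, is at most $A\sqrt{2\log n}$.
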